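\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[square]{natbib}
\usepackage{mdframed}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert_1}
\newcommand{\one}[1]{\mathbf 1(#1)}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\up}{\operatorname{up}}
\let\epsilon\varepsilon

\title{\Large\textsc{The Minimax Law of the Regret in Bandits\\ and Many-Armed Partial Monitoring}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
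\maketitle

\begin{abstract}
We determine the minimax tail of the regret for $k$-armed bandits against an oblivious adversary.
Let the horizon $n$ tend to infinity, with $k$ and $n/k$ at least a fixed power of $\log(n)$.
For every $r>0$, the smallest achievable worst-case probability that the regret exceeds $r\sqrt{kn}$ converges to $\exp(-2r^2)$.
A stochastic adversary already forces this value, so stochastic and adversarial bandits are asymptotically equally hard at every confidence level.
The same law holds for partial monitoring games whose arms are observed through a common finite channel, with a scale given by a one-round convex program.
With a different tuning, our algorithm has expected bandit regret at most $(1+o(1))\sqrt{kn/2}$, which is half the best published bound and within a factor $\sqrt2$ of optimal.
\end{abstract}

\section{Introduction}

A many-armed partial monitoring game consists of an outcome set $\cX$, a loss function $\cL:\cX\to\R$ and a channel $\Phi$ that assigns to each outcome a distribution on a signal set $\Sigma$.
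The learner knows all three.
Before play begins, an adversary fixes an outcome $x_{ta}\in\cX$ for each round $t\in[n]=\{1,\dots,n\}$ and arm $a\in[k]$.
In round $t$ the learner selects an arm $A_t$ and sees a signal $\sigma_t\sim\Phi(\cdot\,|\,x_{tA_t})$.
The regret is the random variable
\[
\Reg_n=\max_{a\in[k]}\sum_{t=1}^n\big(\cL(x_{tA_t})-\cL(x_{ta})\big)\,.
\]
The central example is the \emph{bandit}, where $\cX=\Sigma=[0,1]$ and both the loss and the signal equal the outcome.
In all other games we take $\cX$ and $\Sigma$ to be finite.
The worst-case tail of a policy is
\[
\tail_n(r)=\sup_{(x_{ta})}\bbP\big(\Reg_n>r\sqrt{kn}\big)\,.
\]
Let $\tail_n^*(r)$ be its infimum over policies, and let $\Reg_n^*$ be the minimax expected regret.

An \emph{estimation function} is a map $G:\Sigma\to\R$ for which $\E[G(\sigma)\,|\,x]+\cL(x)$ does not depend on $x$.
The only feature of the game that enters our results is the value of the convex program
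\begin{equation}
v=\min_{G}\,\max_{x\in\cX}\,\E[G(\sigma)^2\,|\,x]\,,\label{eq:v}
\end{equation}
where the minimum is over estimation functions.
For the bandit, $v=1/4$.
We assume that $0<v<\infty$.
If $v=0$, the loss is constant.
If there is no estimation function, then two outcome distributions have the same signal law and different mean losses, and the regret is linear.
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n\to\infty$ with $\log^{40}(n)\le k\le n/\log^{40}(n)$.
\begin{enumerate}
\item[(a)] For every $r>0$,
\[
\tail_n^*(r)\longrightarrow\exp\left(-\frac{r^2}{2v}\right).
\]
The limit is the same if the adversary must sample the outcomes of each arm i.i.d.
\item[(b)] $(1-o(1))\sqrt{vkn}\le\Reg_n^*\le(1+o(1))\sqrt{2vkn}$.
\end{enumerate}
\end{theorem}

Thus, for each fixed $\delta\in(0,1)$, the smallest regret that can be guaranteed with probability $1-\delta$ is asymptotic to $\sqrt{2vkn\log(1/\delta)}$.
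Table~\ref{tab:ex} gives examples.
There is no assumption that $\delta$ is small. For instance, the minimax median regret of the bandit is asymptotic to $\sqrt{kn\log(2)/2}$.
For the games in the table we also show that no policy is optimal at two different levels $r$, and that among the policies optimal at one level, ours has the smallest worst-case tail at all the others (Theorem~\ref{thm:rigid}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{|l|ll|}
\hline
\textbf{Feedback} & $v$ & \textbf{Minimax regret at confidence $1-\delta$}\\\hline
Bandit & $1/4$ & $\sqrt{kn\log(1/\delta)/2}$\\
Binary loss, seen with probability $\epsilon$ & $1/(4\epsilon)$ & $\sqrt{kn\log(1/\delta)/(2\epsilon)}$\\
Binary loss, flipped with probability $\epsilon<1/2$ & $1/(2-4\epsilon)^2$ & $\sqrt{kn\log(1/\delta)/2}\,/\,(1-2\epsilon)$\\\hline
\end{tabular}
\caption{Instances of Theorem~\ref{thm:main}. The last column is exact up to a factor $1+o(1)$.}\label{tab:ex}
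\end{table}

\paragraph{Related work}
Partial monitoring was introduced by \citet{Rus99}, and the possible growth rates for finite games are known \citep{BFPRS14}.
\citet{LS19b} bound the regret by the value of an optimisation problem over exploration distributions and estimation functions, and ask whether that value is fundamental.
Positive answers at the level of rates were given by \citet{Lat22} and \citet{FRSS22}.
Eq.~\eqref{eq:v} is a one-arm, unbiased version of the second-order program of \citet{LS19b}.
Theorem~\ref{thm:main} shows that for many-armed games it determines the whole minimax tail.

With full information, the minimax regret has long been known to be asymptotic to $\sqrt{n\log(k)/2}$ \citep{CFHHSW97}.
For bandits, the search for the minimax value goes back to \citet{Vog60} and \citet{Bat83}, who studied two stochastic arms.
With $k$ arms the order is $\sqrt{kn}$, both in expectation and at fixed confidence \citep{ACFS02,AB10}.
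The best published upper bound in expectation that we know of is $\sqrt{2kn}$ \citep{LS19a}; see \citet{ZL19} and \citet{LG21} for algorithms.
\citet{GL16} show that a regret of $\frac1{27}\sqrt{(k-1)n\log(1/(4\delta))}$ can be forced with probability $\delta/2$, and that one policy cannot have the optimal order for all $\delta$.
We know of no earlier result that identifies a minimax quantile of the regret for many arms, in either the stochastic or the oblivious model.
Minimax quantiles in statistical estimation are studied by \citet{MVS24}.

The adversary has to be oblivious for Part (a) to hold, since an adaptive one can force regret of order $\sqrt{kn\log(k)}$ with constant probability \citep{BCC26}.
Obliviousness was recently exploited for a different purpose, switching regret, by \citet{Zha26}.

\paragraph{Approach}
The lower bound hides one good arm among identical ones and uses a standard change of measure \citep{ACFS02,GMS19}.
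This instance is a search problem, and efficient search abandons an arm as soon as it falls behind \citep{Zig66}.
The difficulty is to search just as efficiently when the losses are arbitrary.
We let the sampling probabilities evolve like a population under selection and immigration, with a learning rate so large that the weight of a good arm usually collapses.
The probability that the best arm never establishes itself is then bounded through a Laplace transform, as in the classical theory of branching processes \citep{Hal27,Ken48,Fel51}.
The argument of the transform is computed backwards from the \emph{future} losses, which is where obliviousness enters.
For this to be legitimate, the rest of the algorithm must be independent of the sampling noise of the best arm.
We arrange this by normalising the weights only rarely and at random.

Several components are borrowed.
The weights follow a Prod update \citep{CMS07} with fixed share \citep{HW98}, and related bandit updates are used by \citet{Cro73} and \citet{ZM24}.
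Two auxiliary learners use a variant of implicit exploration \citep{Neu15}.
The random normalisation is modelled on noisy threshold tests and noisy prices in differential privacy \citep{DR14,HHRRW14}.

\section{Notation and concepts}

Throughout, $L=\log(n)$ and $N=\sqrt{kn}$, and we assume that
\begin{equation}
k\ge L^{40}\qquad\text{and}\qquad n/k\ge L^{40}\,.\label{eq:range}
\end{equation}
Inequalities are claimed for all sufficiently large $n$.
The threshold and the constants in $O(\cdot)$ and $o(\cdot)$ may depend on the game and on fixed parameters such as $r$. They never depend on $k$ or the outcomes.
We use the Azuma--Hoeffding inequality and Ville's inequality. The latter says that a non-negative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

\paragraph{Gains}
Fix a minimiser $G$ of Eq.~\eqref{eq:v}.
Our statements are invariant under rescaling $\cL$ and $G$ together, so we may assume that $|G|\le1/2$.
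For the bandit, $G(\sigma)=1/2-\sigma$.
Let
\[
Y_t=G(\sigma_t)\qquad\text{and}\qquad g_{ta}=\E[G(\sigma)\,|\,x_{ta}]\in[-1/2,1/2]\,.
\]
Given the past and $A_t=a$, the observation $Y_t$ has mean $g_{ta}$ and second moment at most $v$.
Let $*$ denote an arm that maximises $\sum_tg_{ta}$.
This arm is not random, and $\Reg_n=\sum_t(g_{t*}-g_{tA_t})$.

\paragraph{A weight update}
For a distribution $q$ on a finite set, a non-negative vector $\hat\ell$ and $\beta>0$, let $\up_\beta(q,\hat\ell)$ be the distribution proportional to $q_i/(1+\beta\hat\ell_i)$.

\begin{lemma}\label{lem:up}
Suppose that $q$ has $m$ non-zero entries.
With probability $\gamma$, draw $I\sim q$, observe a loss in $[0,1]$ with mean $\ell_I$, and let $\hat\ell_I$ be that loss divided by $\gamma q_I$.
All entries of $\hat\ell$ not set in this way are zero.
Then $q'=\up_\beta(q,\hat\ell)$ satisfies, whenever $q_i>0$,
\[
\E[q_i/q_i']\le\exp\big(\beta(\ell_i-\ip{q,\ell})+\beta^2m/\gamma\big)\,.
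\]
\end{lemma}

\begin{proof}
Let $Q=\sum_jq_j/(1+\beta\hat\ell_j)\le1$.
Since $1/(1+s)\le1-s+s^2$ for $s\ge0$,
\[
\frac{q_i}{q_i'}=Q(1+\beta\hat\ell_i)\le Q+\beta\hat\ell_i\le1+\beta(\hat\ell_i-\ip{q,\hat\ell})+\beta^2\sum_jq_j\hat\ell_j^2\,.
\]
Take expectations, and use $\E[q_j\hat\ell_j^2]\le1/\gamma$ and $1+s\le e^s$.
\end{proof}

\section{Exploration by selection}\label{sec:alg}

We start with a heuristic calculation, which the proofs do not rely on.
Give each arm a weight, play it with probability equal to that weight, and spend the remaining probability on a baseline policy.
When an arm is played, add $\eta Y_t$ to its weight.
In every round, discount all weights at $\eta$ times the gain of the baseline and add a small amount $\mu$ to each.
The weights, divided by $\eta$, then record the learner's profit over the baseline.
Since they stay non-negative, the learner can lose no more than the total subsidy $kn\mu/\eta$, which we set to $\rho N$.

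Let $Z_t$ be the lead of the best arm over the baseline. Its weight approximately follows
\[
dW=\eta W\,dZ+\mu\,dt+\eta\sqrt{vW}\,dB\,,
\]
where $B$ is a Brownian motion.
If $Z$ is deterministic and $u$ solves $d\log u=-\eta\,dZ+\tfrac12v\eta^2u\,dt$, then $\exp(-uW+\mu\int u\,dt)$ is a martingale.
Integrating the equation for $u$ over a period in which $Z$ rises by $yN$ gives $\mu\int u\,dt\approx2\rho y/v$, \emph{whatever the shape of $Z$}.
So the weight is still small at the end with probability about $\exp(-2\rho y/v)$.
If arms are handed to the baseline once their weight is large, then this should bound the probability that the regret exceeds $(\rho+y)N$.
The choice $\rho=y=r/2$ gives $\exp(-r^2/(2v))$.

\paragraph{Components}
The algorithm has three parts.
\begin{itemize}
\item The \emph{pool} is the vector of weights $w_t\in[0,\infty)^k$.
When its total approaches one, all weights are multiplied by $e^{-\gamma}$, which we call a \emph{cut}.
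The number of cuts before round $t$ is $J_t$.
An arm whose weight reaches $\bar w$ is \emph{promoted}, and $H_t$ is the set of arms promoted before round $t$.
\item The \emph{scout} is a slow bandit algorithm with distribution $\nu_t$ on $[k]$.
It gives a crude regret guarantee and a cheap way to keep sampling the arms that are not far behind.
\item The \emph{committee} is the baseline.
It is a bandit algorithm with distribution $q_t$ on $\{0\}\cup H_t$, where member $0$ follows the scout.
It recommends the distribution on arms $\pi_t=q_{t0}\nu_t+\sum_{a\in H_t}q_{ta}e_a$, where $e_a$ is the point mass at $a$.
\end{itemize}

\paragraph{Parameters}
Given $\rho>0$, let
\begin{gather*}
\gamma=L^{-4}\,,\qquad\eta_0=\frac1{L^2N}\,,\qquad\eta=\frac{L^2}N\,,\qquad\mu=\frac{\rho\eta}N\,,\qquad\bar w=\frac{L^{14}}k\,,\\
\phi(s)=\min\big\{1,\ \exp\big(3L^5(s-1+5\gamma)\big)\big\}\,.
\end{gather*}
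Note that $\phi(s)=1$ for $s\ge1-5\gamma$ and $\phi(s)\le n^{-3}$ for $s\le1-6\gamma$.
The pool is \emph{open} in round $t$ if $J_t<L^{10}$ and $|H_t|<kL^{-8}$.
Arm $a$ is \emph{eligible} in round $t$ if the pool is open, $a\notin H_t$ and $\nu_{ta}\ge L^{-8}/k$.

\begin{mdframed}
\textbf{Algorithm 1} (exploration by selection).
Start with $\nu_1$ uniform, $q_1=e_0$, $w_1=0$, $H_1=\emptyset$ and $J_1=0$. For $t=1,\dots,n$:
\begin{enumerate}
\item If the pool is open, draw $C_t\sim\operatorname{Bernoulli}(\phi(\norm{w_t}))$. Otherwise let $C_t=0$. Set $J_{t+1}=J_t+C_t$ and
\[
p_{ta}=e^{-\gamma C_t}w_{ta}\one{a\text{ is eligible}}\,,\qquad z_{ta}=p_{ta}+\gamma\nu_{ta}\,.
\]
\item Choose the type of the round at random, play $A_t$ and observe $Y_t$.

\begin{tabular}{lll}
\emph{Type}&\emph{Probability}&\emph{Action}\\
scout&$\gamma$&$A_t\sim\nu_t$\\
committee&$\gamma$&$I_t\sim q_t$; $A_t=I_t$ if $I_t\ne0$, else $A_t\sim\nu_t$\\
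trial of $a$&$z_{ta}$&$A_t=a$\\
idle&the remainder&$A_t\sim\pi_t$
\end{tabular}
\item In a scout round let $\nu_{t+1}=\up_{\eta_0}\big(\nu_t,\frac{1/2-Y_t}{\gamma\nu_{tA_t}}e_{A_t}\big)$. Otherwise $\nu_{t+1}=\nu_t$.

In a committee round let $q_t'=\up_\eta\big(q_t,\frac{1/2-Y_t}{\gamma q_{tI_t}}e_{I_t}\big)$. Otherwise $q'_t=q_t$.
\item Let $\hat g_{ta}=\one{\text{trial of }a}Y_t/z_{ta}$ and $\hat b_t=\one{\text{committee round}}Y_t/\gamma$, and set
\[
w'_{ta}=p_{ta}\big(1+\eta\hat g_{ta}-\eta\hat b_t\big)+\mu\,.
\]
\item Start from $(w_{t+1},q_{t+1},H_{t+1})=(w'_t,q'_t,H_t)$. For each $a$ with $w'_{ta}\ge\bar w$, in increasing order, add $a$ to $H_{t+1}$, set $w_{t+1,a}=0$ and replace $q_{t+1}$ by $(1-\frac1k)q_{t+1}+\frac1ke_a$.
\end{enumerate}
\end{mdframed}

The algorithm uses $O(kn)$ arithmetic operations in total.

\begin{theorem}\label{thm:upper}
Fix $\rho>0$ and assume Eq.~\eqref{eq:range}.
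Uniformly over all outcome sequences and all $y>0$, Algorithm 1 satisfies
\[
\bbP\big(\Reg_n>(\rho+y)N\big)\le\exp\left(-\frac{2\rho y}v\right)+o(1)
\qquad\text{and}\qquad
\E[\Reg_n]\le\left(\rho+\frac v{2\rho}+o(1)\right)N\,.
\]
\end{theorem}

The upper bounds in Theorem~\ref{thm:main} follow by taking $\rho=y=r/2$ for Part (a) and $\rho=\sqrt{v/2}$ for Part (b).
The proof occupies the next two sections.
First we check that the algorithm is well defined.
Let
\[
\Gamma_t=\ip{p_t,\hat g_t}-\norm{p_t}\hat b_t
\]
be the estimated profit of the pool over the committee in round $t$.

\begin{lemma}\label{lem:basic}
In every round the following hold.
\begin{enumerate}
\item[(a)] If $a$ is eligible, then $\eta/z_{ta}\le L^{-6}$.
\item[(b)] The weights are non-negative, $\norm{p_t}\le1-5\gamma$ and $|\Gamma_t|\le1/(2\gamma)$. In particular, the round is idle with probability $1-3\gamma-\norm{p_t}\ge2\gamma$.
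\item[(c)] No arm is promoted twice, and $|H_t|+1\le3kL^{-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
An eligible arm has $z_{ta}\ge L^{-12}/k$, so $\eta/z_{ta}\le L^{14}\sqrt{k/n}\le L^{-6}$.
This proves (a), and together with $\eta/\gamma=o(1)$ it shows that the weights stay non-negative.

For (b), suppose inductively that $\norm{w_t}\le1-9\gamma/2$.
If $\norm{w_t}\ge1-5\gamma$, then either the pool is closed or a cut is certain.
Hence $\norm{p_t}\le1-5\gamma$ in all cases.
At most one of $\hat g_{t1},\dots,\hat g_{tk},\hat b_t$ is non-zero and $p_{ta}\le z_{ta}$, so $|\Gamma_t|\le1/(2\gamma)$.
The induction is completed by
\begin{equation}
\norm{w_{t+1}}\le\norm{w'_t}=\norm{p_t}+\eta\Gamma_t+k\mu\le\norm{p_t}+\gamma/2\,.\label{eq:mass}
\end{equation}

For (c), an ineligible arm has $w'_{ta}=\mu<\bar w$ and is not promoted.
So promotions occur only while the pool is open, and by Eq.~\eqref{eq:mass} there are at most $1/\bar w=kL^{-14}$ in any one round.
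\end{proof}

\section{Regret decomposition}\label{sec:decomp}

Let $g_{t0}=\ip{\nu_t,g_t}$ and $b_t=\ip{\pi_t,g_t}$ be the mean gains of the scout and the committee, with inner products taken over $[k]$. Define
\[
D^0_t=\sum_{s<t}(g_{s*}-g_{s0})\,,\qquad D_t=\sum_{s<t}(g_{s*}-b_s)\,,\qquad Z_t=D_t-\frac{\gamma J_t}\eta\,.
\]
The process $Z$ is the lead of the best arm after it has been charged for the cuts.
It satisfies $Z_1=0$ and $Z_{t+1}-Z_t\le1$.

\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[(a)] For any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\nu_{t*}\ge\frac\delta{ek}\exp(\eta_0D^0_t)\quad\text{for all }t\le n+1\,.
\]
\item[(b)] With probability at least $1-2n^{-2}$, both of the following hold.
First, $D_t\le D^0_t+4N/L$ for all $t\le n+1$.
Second, if $*$ is promoted and $t_*=\min\{t:*\in H_t\}$, then $D_{n+1}-D_{t_*}\le4N/L$.
\end{enumerate}
\end{lemma}

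\begin{proof}
Since $\eta_0^2k/\gamma=1/n$, Lemma~\ref{lem:up} shows that $(k\nu_{t*})^{-1}\exp(\eta_0D^0_t-(t-1)/n)$ is a supermartingale started at $1$.
Part (a) follows from Ville's inequality.

For (b), let $i\in\{0,*\}$ and $t_0=1$.
By Lemma~\ref{lem:basic}, $\eta^2(|H_t|+1)/\gamma\le3/n$.
By Lemma~\ref{lem:up}, from the stopping time $t_i$ onwards the process
\[
\frac{q_{t_ii}}{q_{ti}}\left(1-\frac1k\right)^{|H_t|-|H_{t_i}|}\exp\left(\eta\sum_{s=t_i}^{t-1}(g_{si}-b_s)-\frac{3(t-t_i)}n\right)
\]
is a supermartingale started at $1$.
Because $(1-1/k)^k\ge1/4$, we have $q_{t_ii}\ge1/(4k)$, and the product of the first two factors is at least $1/(16k)$.
By Ville's inequality, with probability at least $1-n^{-2}$ the sum never exceeds $(3+\log(16kn^2))/\eta\le4N/L$.
The cases $i=0$ and $i=*$ give the two claims.
\end{proof}

\begin{lemma}\label{lem:account}
With probability $1-O(n^{-2})$, we have $D_{n+1}\le5L^3N$ and
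\begin{equation}
\Reg_n\le\rho N+(1-7\gamma)Z_{n+1}-\frac{\bar w|H_{n+1}|}\eta+\frac{34N}L\,.\label{eq:account}
\end{equation}
\end{lemma}

\begin{proof}
Each step below fails with probability $O(n^{-2})$.
Lemma~\ref{lem:aux} with $\delta=n^{-2}$, together with $\nu_{n+1,*}\le1$, gives $D^0_{n+1}\le4L^3N$ and $D_{n+1}\le5L^3N$.

Given the past and $C_t$, the law of $A_t$ is $2\gamma\nu_t+p_t+(1-2\gamma-\norm{p_t})\pi_t$ and the mean of $\Gamma_t$ is $\ip{p_t,g_t}-\norm{p_t}b_t$.
Therefore $g_{tA_t}-\Gamma_t$ has conditional mean $2\gamma g_{t0}+(1-2\gamma)b_t$.
Its magnitude is at most $1/\gamma$, and $\sqrt{nL}/\gamma=o(N/L)$.
By the Azuma--Hoeffding inequality,
\begin{equation}
\Reg_n\le2\gamma D^0_{n+1}+(1-2\gamma)D_{n+1}-\sum_{t=1}^n\Gamma_t+\frac NL\,.\label{eq:dec}
\end{equation}
Next, sum the equality in Eq.~\eqref{eq:mass}, using $w_1=0$ and $kn\mu=\eta\rho N$:
\[
\eta\sum_{t=1}^n\Gamma_t=\sum_{t=1}^n\big(\norm{w'_t}-\norm{w_{t+1}}\big)+\sum_{t=1}^n\big(\norm{w_t}-\norm{p_t}\big)+\norm{w_{n+1}}-\eta\rho N\,.
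\]
The first sum on the right is at least $\bar w|H_{n+1}|$.
With probability at least $1-n^{-2}$, every cut occurs when $\norm{w_t}\ge1-6\gamma$.
The second sum is then at least $(1-e^{-\gamma})(1-6\gamma)J_{n+1}\ge(1-7\gamma)\gamma J_{n+1}$.
Substitute these bounds into Eq.~\eqref{eq:dec} and use $2\gamma D^0_{n+1}+5\gamma D_{n+1}\le33N/L$.
\end{proof}

An \emph{ascent of height $y$} is a pair of times $S<T\le n+1$ such that $Z_T-Z_S\ge yN$ and, in every round $S\le t<T$, the pool is open and $\nu_{t*}\ge L^{-8}/k$.
The ascent is \emph{missed} if $*\notin H_T$.
The following proposition is the core of the analysis and is proved in Section~\ref{sec:survival}.

\begin{proposition}\label{prop:missed}
For $0<y\le6L^3$, the probability that there is a missed ascent of height $y$ is at most
\[
\exp\left(-\frac{2\rho}v\left(y-\frac{41}L\right)\right)+O(L^{-11})\,.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
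Assume the conclusions of Lemma~\ref{lem:account}, of Lemma~\ref{lem:aux}(b), and of Lemma~\ref{lem:aux}(a) with $\delta=e^2L^{-8}$.
Together they hold with probability $1-O(L^{-8})$.
Suppose that $\Reg_n>(\rho+y+39/L)N$ with $0<y\le6L^3$.
We show that there is a missed ascent of height $y$.

If the pool ever closes, then $\gamma J_{n+1}/\eta\ge L^4N$ or $\bar w|H_{n+1}|/\eta\ge L^4N$.
Since $D_{n+1}\le5L^3N$, Eq.~\eqref{eq:account} would then give $\Reg_n\le(\rho+34/L)N$, a contradiction.
So the pool stays open.
Eq.~\eqref{eq:account} also gives $Z_{n+1}>(y+5/L)N$.

Let $T$ be the last time in $[n+1]$ with $*\notin H_T$.
By Lemma~\ref{lem:aux}(b),
\[
Z_{n+1}-Z_T\le D_{n+1}-D_T\le1+4N/L\,,
\]
and hence $Z_T>yN$.
Let $S$ be the last time before $T$ with $Z_S\le0$.
For $S\le t<T$ we have $Z_t\ge-1$, so $D^0_t\ge Z_t-4N/L\ge-1/\eta_0$.
Lemma~\ref{lem:aux}(a) now gives $\nu_{t*}\ge L^{-8}/k$.
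Thus $(S,T)$ is a missed ascent, and by Proposition~\ref{prop:missed},
\[
\bbP\left(\Reg_n>\Big(\rho+y+\frac{39}L\Big)N\right)\le\exp\left(-\frac{2\rho}v\Big(y-\frac{41}L\Big)\right)+O(L^{-8})\,.
\]
Lemma~\ref{lem:account} also shows that $\bbP(\Reg_n>6L^3N)=O(n^{-2})$.
These two bounds imply the first claim.
For the second, integrate the display over $0<y\le6L^3$ and use $\Reg_n\le n$ on the remaining event.
\end{proof}

\section{Survival of the best arm}\label{sec:survival}

This section proves Proposition~\ref{prop:missed}.
The calculation in Section~\ref{sec:alg} treated $Z$ as deterministic, but the cuts depend on the weight of the best arm.
We therefore first generate the entire run without that weight, and add the weight afterwards.

\paragraph{The shadow}
The \emph{shadow} is the process obtained from Algorithm 1 by holding the weight of $*$ at zero, so that $*$ is never promoted.
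Lemma~\ref{lem:basic} applies to it with the same proof.
In this section all symbols refer to the shadow unless we say otherwise.

In the shadow, an idle round and a trial of $*$ lead to the same next state.
We call both kinds of round \emph{free} and record nothing about the action or signal in them.
Given the past and $C_t$, round $t$ is free with probability
\[
f_t=1-3\gamma-\norm{p_t}+\gamma\nu_{t*}\ge2\gamma+\gamma\nu_{t*}\,.
\]
Let $\xi_t=\one{\text{round }t\text{ is free}}/f_t$, and let $\cS$ be the $\sigma$-algebra generated by all $n$ rounds of the shadow.

Now define a weight $W_t$ for the best arm, using additional randomness independent of $\cS$.
Let $W_1=0$ and $\tau=\min\{t:W_t\ge\bar w\}$, with $\min\emptyset=\infty$.
For $t<\tau$ let
\[
P_t=e^{-\gamma C_t}W_t\one{*\text{ is eligible}}\qquad\text{and}\qquad R_t=P_t+\gamma\nu_{t*}\,.
\]
Since $\bar w\le\gamma$, we have $R_t\le f_t$.
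If round $t$ is free, then with probability $R_t/f_t$ declare it a trial of $*$, draw a fresh signal $\sigma\sim\Phi(\cdot\,|\,x_{t*})$ and put $\hat g_t=G(\sigma)/R_t$.
In all other cases put $\hat g_t=0$.
Finally, set
\[
W_{t+1}=P_t(1+\eta\hat g_t-\eta\hat b_t)+\mu\,.
\]

\begin{lemma}\label{lem:couple}
Algorithm 1 can be coupled with this construction so that the following holds with probability $1-O(L^{-11})$.
At every time $t<\tau$, its state equals that of the shadow except that $w_{t*}=W_t$. Moreover, if $\tau\le n+1$, then it promotes $*$ at the end of round $\tau-1$.
\end{lemma}

\begin{proof}
Suppose that the states agree in this way at time $t<\tau$, and let $s_t$ be the total weight in the real pool.
If the pool is open, the real algorithm cuts with probability $\phi(s_t)$ and the shadow with probability $\phi(s_t-W_t)$.
Use one uniform random variable for both decisions.

If the decisions agree, then scout rounds, committee rounds and trials of arms other than $*$ have the same law in both processes, and we make them identical.
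The remaining probability is $f_t$, of which the real algorithm gives $R_t$ to a trial of $*$, exactly as in the construction of $W$.
So the states agree again at time $t+1$, unless $W_{t+1}\ge\bar w$, in which case the real algorithm promotes $*$.
After that promotion, or after the decisions disagree, the real algorithm continues with independent randomness.

Since $\log\phi$ is $3L^5$-Lipschitz and $W_t<\bar w$, we have $\phi(s_t)-\phi(s_t-W_t)\le3L^5\bar w\,\phi(s_t)$.
The expected sum of $\phi(s_t)$ over the rounds in which the real pool is open is the expected number of real cuts, which is at most $L^{10}+1$.
Hence the decisions ever disagree with probability at most $3L^5\bar w(L^{10}+1)=O(L^{29}/k)=O(L^{-11})$.
\end{proof}

\paragraph{Regularity}
Conditioning on $\cS$ restricts the trials of $*$ to the free rounds.
The next lemma shows that this has little effect. Let $d=\lceil L^{17}\rceil$ and
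\[
M_t=e^{-\gamma C_t}(1-\eta\hat b_t)\,,\qquad\alpha_t=\log(M_t)+\log(1+\eta\xi_tg_{t*})\le\eta/\gamma\,.
\]

\begin{lemma}\label{lem:regular}
With probability $1-O(n^{-2})$, the following hold for all $s<t\le n+1$.
\begin{enumerate}
\item[(a)] $\sum_{i=s}^{t-1}\alpha_i\ge\eta(Z_t-Z_s)-1$.
\item[(b)] If $t-s\le d$, then $\sum_{i=s}^{t-1}\xi_i\le(1+\gamma)d$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the filtration of the shadow, $\xi_t\in[0,1/(2\gamma)]$ has conditional mean $1$ and $\hat b_t$ has conditional mean $b_t$.
Expanding the logarithms gives
\[
\alpha_t-\eta(Z_{t+1}-Z_t)=\eta\big((\xi_t-1)g_{t*}-(\hat b_t-b_t)\big)+O(\eta^2/\gamma^2)\,.
\]
The remainders sum to $O(L^{12}/k)=o(1)$.
By the Azuma--Hoeffding inequality and a union bound, with probability $1-O(n^{-2})$ all partial sums of the martingale term are $O(\eta\sqrt{nL}/\gamma)=O(L^{13/2}/\sqrt k)=o(1)$.
This proves (a).
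By the same inequality, a sum of $d$ consecutive $\xi_i$ exceeds $(1+\gamma)d$ with probability at most $\exp(-8\gamma^4d)\le n^{-8}$.
A union bound proves (b).
\end{proof}

\paragraph{A backward Laplace transform}
Fix a realisation of the shadow and an ascent $(S,T)$ of it.
Let $c=(1+4\gamma)v\eta^2/2$ and define positive numbers backwards in time by
\begin{equation}
u_T=1\,,\qquad u_t=u_{t+1}\exp\big(\alpha_t-c\,\xi_tu_{t+1}\big)\quad\text{for }S\le t<T\,.\label{eq:u}
\end{equation}
These depend on future outcomes and on the future of the shadow, but not on the additional randomness that drives $W$.

\begin{lemma}\label{lem:laplace}
$\displaystyle\bbP(\tau>T\,|\,\cS)\le e^{\bar w}\left(\exp\Big(-\mu\sum_{t=S}^{T-1}u_{t+1}\Big)+\frac1n\right)$.
\end{lemma}

\begin{proof}
Fix $S\le t<T$, and let $\E'$ be the expectation given $\cS$ and the additional randomness used before round $t$.
We claim that on $\{\tau>t\}$,
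\begin{equation}
\E'\big[e^{-u_{t+1}W_{t+1}}\big]\le e^{-\mu u_{t+1}}e^{-u_tW_t}+n^{-2}\,.\label{eq:step}
\end{equation}
Let $X=u_{t+1}M_tW_t$.
The best arm is eligible during the ascent and $\hat g_t\hat b_t=0$, so
\[
u_{t+1}W_{t+1}=X(1+\eta\hat g_t)+\mu u_{t+1}\,.
\]
As in Lemma~\ref{lem:basic}(a), $\eta/R_t\le L^{-6}$.
If $X>4L$, then the last display exceeds $2L$ and Eq.~\eqref{eq:step} follows.

Suppose instead that $X\le4L$, so that $|X\eta\hat g_t|\le\gamma$.
By construction, $\E'[\hat g_t]=\xi_tg_{t*}$ and $\E'[\hat g_t^2]\le v\xi_t/R_t$.
The inequality $e^{-s}\le1-s+e^{|s|}s^2/2$ gives
\[
\E'\big[e^{-X(1+\eta\hat g_t)}\big]\le\exp\big(-X(1+\eta\xi_tg_{t*}-\kappa)\big)\,,\qquad\text{where }\kappa=\frac{e^\gamma v\eta^2\xi_tX}{2R_t}\,.
\]
We need two bounds on $\kappa$.
First, $X\eta/R_t\le4L^{-5}$ and $\eta\xi_t\le\gamma$, so $\kappa\le\gamma$.
Second, if $\xi_t>0$, then $\hat b_t=0$ and $X=u_{t+1}P_t\le u_{t+1}R_t$, so $\kappa/(1-2\gamma)\le c\,\xi_tu_{t+1}$.
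This also holds when $\xi_t=0$, because then $\kappa=0$.
Using $\log(B-\kappa)\ge\log(B)-\kappa/(B-\kappa)$ with $B=1+\eta\xi_tg_{t*}\ge1-\gamma$, we obtain
\[
X(1+\eta\xi_tg_{t*}-\kappa)\ge X(1+\eta\xi_tg_{t*})\exp(-c\,\xi_tu_{t+1})=u_tW_t\,.
\]
This proves Eq.~\eqref{eq:step}.

Let $\Psi_t=\E[\one{\tau>t}e^{-u_tW_t}\,|\,\cS]$.
Then $\Psi_S\le1$ and $\Psi_{t+1}\le e^{-\mu u_{t+1}}\Psi_t+n^{-2}$.
On $\{\tau>T\}$ we have $u_TW_T<\bar w$, so $\bbP(\tau>T\,|\,\cS)\le e^{\bar w}\Psi_T$.
Iterating the recursion completes the proof.
\end{proof}

\begin{lemma}\label{lem:sum}
Suppose that the conclusions of Lemma~\ref{lem:regular} hold and the ascent has height $y\le6L^3$. Then
\[
\mu\sum_{t=S}^{T-1}u_{t+1}\ge\frac{2\rho}v\left(y-\frac{41}L\right).
\]
\end{lemma}

\begin{proof}
We may assume that $y\ge5/L$.
We may also assume that $u_{t+1}\le n^3$ for all $S\le t<T$, since otherwise the left-hand side is at least $\mu n^3\ge\rho n$.
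By Eq.~\eqref{eq:u},
\begin{equation}
u_t\le e^{\eta/\gamma}u_{t+1}\,,\label{eq:slow}
\end{equation}
so $u_S\le2n^3$.
Taking logarithms in Eq.~\eqref{eq:u}, summing, and applying Lemma~\ref{lem:regular}(a),
\begin{equation}
c\sum_{t=S}^{T-1}\xi_tu_{t+1}=\sum_{t=S}^{T-1}\alpha_t-\log(u_S)\ge L^2y-4L\,.\label{eq:telescope}
\end{equation}

It remains to remove the factors $\xi_t$.
Split $\{S,\dots,T-1\}$ into consecutive blocks of length $d$, allowing only the first block to be shorter.
If $t$ lies in one block and $t'$ in the next, then $u_{t+1}\le e^{2d\eta/\gamma}u_{t'+1}$ by Eq.~\eqref{eq:slow}.
Also $(1+\gamma)e^{2d\eta/\gamma}\le1+2\gamma$.
By Lemma~\ref{lem:regular}(b), the sum of $\xi_tu_{t+1}$ over a block is therefore at most $1+2\gamma$ times the sum of $u_{t'+1}$ over the next block.
The last block contributes at most $2d$, because $u_T=1$.
Hence
\[
\sum_{t=S}^{T-1}\xi_tu_{t+1}\le(1+2\gamma)\sum_{t=S}^{T-1}u_{t+1}+2d\,.
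\]
Combine this with Eq.~\eqref{eq:telescope}, using $2dc\le L$ and $\mu/\eta^2=\rho/L^2$:
\[
\mu\sum_{t=S}^{T-1}u_{t+1}\ge\frac{2\rho}v\cdot\frac{y-5/L}{(1+2\gamma)(1+4\gamma)}\ge\frac{2\rho}v\left(y-\frac5L-6\gamma y\right).
\]
The result follows because $6\gamma y\le36/L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:missed}]
If the shadow has an ascent of height $y$, let $(S,T)$ be the one with the smallest $T$, breaking ties by the smallest $S$.
This choice is $\cS$-measurable.
When the coupling of Lemma~\ref{lem:couple} succeeds, any missed ascent of the real algorithm ends before $\tau$ and is also an ascent of the shadow.
In that case $(S,T)$ exists and $\tau>T$.
Apply Lemmas~\ref{lem:laplace} and~\ref{lem:sum} on the $\cS$-measurable event of Lemma~\ref{lem:regular}, and note that $\bar w\le L^{-26}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The results of this section need only $k\to\infty$ and $n/k\to\infty$.
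For the bandit we restrict the outcomes and signals to $\{0,1\}$, which does not change $v$.
Let $\Phi_\lambda$ be the law of the signal when the outcome has law $\lambda$.
The following consequence of convex duality is proved in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
There are numbers $v'\in(0,v]$ arbitrarily close to $v$ for each of which the following exist: a distribution $\lambda$ with full support on $\cX$, a vector $h\in\R^{\cX}$ summing to zero, and a function $F$ with mean $0$ and variance $v'$ under $\Phi_\lambda$.
They can be chosen so that, for all small $|\theta|$, the law $\Phi_{\lambda+\theta h}$ has density $1+\theta F$ with respect to $\Phi_\lambda$, and the mean loss under $\lambda+\theta h$ equals the mean loss under $\lambda$ minus $\theta v'$.
\end{lemma}

Call the game \emph{regular} if one can take $v'=v$.
The games in Table~\ref{tab:ex} are regular, with $\lambda$ uniform on $\{0,1\}$.

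\begin{lemma}\label{lem:entropy}
Let $\Lambda>0$ have mean one and let $\beta=\exp(\E[\log\Lambda])>0$.
Let $E$ be an event of probability $1-\delta$, and let $\psi(s)=s-1-\log(s)\ge0$. Then
\[
\frac{\E[\Lambda\one E]}\beta\ge1-\delta-\delta\log\left(\frac1{\beta\delta}\right)+\E\big[\one E\psi(\Lambda/\beta)\big]\,.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $\E[\one{E^c}\log(\Lambda/\beta)]\le\delta\log(1/(\beta\delta))$.
Since $\log(\Lambda/\beta)$ has mean zero, its integral over $E$ is at least the negative of this quantity.
Now integrate the identity $s=1+\log(s)+\psi(s)$ over $E$, with $s=\Lambda/\beta$.
\end{proof}

\paragraph{A hidden arm}
Fix a policy.
For $u\in\R$, let $\theta_u=u\sqrt{k/n}/v'$ and define $\bbP_u$ as follows.
An arm $A^*$ is drawn uniformly.
Its outcomes have law $\lambda+\theta_uh$, those of the other arms have law $\lambda$, and all are independent given $A^*$.
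Let $U$ be the number of plays of $A^*$, and let $\cF_t$ be generated by $A^*$ and the first $t$ actions and signals.
On $\cF_t$ the density of $\bbP_u$ with respect to $\bbP_0$ is
\[
\Lambda^u_t=\prod_{s\le t:\,A_s=A^*}\big(1+\theta_uF(\sigma_s)\big)\,.
\]
Under $\bbP_0$, the arm $A^*$ is independent of the actions and signals.
Hence, uniformly for bounded $u$,
\begin{equation}
\E_0[U]=\frac nk\qquad\text{and}\qquad\E_0[\log\Lambda^u_n]=-\frac{u^2}{2v'}+o(1)\,.\label{eq:kl}
\end{equation}
Comparing the learner with $A^*$ shows that under $\bbP_u$,
\begin{equation}
\Reg_n\ge u(1-U/n)N+\zeta\,,\qquad\text{with }\E_u[\zeta^2]=O(n)\,,\label{eq:reglow}
\end{equation}
where $\zeta$ is a sum of $n$ bounded martingale differences.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For Part (a), let $r_n=r+k^{-1/4}$ and $E=\{U\le n/\sqrt k\}$.
By Markov's inequality, $\bbP_0(E^c)\le1/\sqrt k$.
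Lemma~\ref{lem:entropy} and Eq.~\eqref{eq:kl} then give $\bbP_{r_n}(E)\ge\exp(-r^2/(2v'))-o(1)$.
On $E$ we have $r_n(1-U/n)N\ge rN+k^{1/4}\sqrt n/2$.
By Eq.~\eqref{eq:reglow} and Chebyshev's inequality,
\begin{equation}
\tail_n(r)\ge\bbP_{r_n}(\Reg_n>rN)\ge\bbP_{r_n}(E)-o(1)\,.\label{eq:taillow}
\end{equation}
The error terms do not depend on the policy, and the claim follows by letting $v'\to v$.
Given $A^*$, the outcomes of each arm are i.i.d., so the bound also holds for stochastic adversaries.

For Part (b), fix $\epsilon\in(0,1)$.
In round $t$, sample the outcome of $A^*$ from $\lambda+\Delta_th/v'$, where $\Delta_t=\sqrt{v'k/(n-t)}$ for $t\le(1-\epsilon)n$ and $\Delta_t=0$ afterwards.
Uniformly in $t\le(1-\epsilon)n$, the density $\Lambda_t$ of this measure on $\cF_t$ satisfies
\[
\E_0[\log\Lambda_t]=-\frac1k\sum_{s\le t}\frac{\Delta_s^2}{2v'}+o(1)=\frac12\log(1-t/n)+o(1)\,.
\]
Lemma~\ref{lem:entropy} with $E=\{A_t\ne A^*\}$ and $\delta=1/k$ gives $\bbP(A_t\ne A^*)\ge\sqrt{1-t/n}-o(1)$.
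Therefore
\[
\E[\Reg_n]\ge\sum_{t=1}^n\Delta_t\,\bbP(A_t\ne A^*)\ge(1-\epsilon-o(1))\sqrt{v'kn}\,.
\]
Let $\epsilon\to0$ and $v'\to v$.
\end{proof}

On a logarithmic scale, the tail in Theorem~\ref{thm:upper} with $\rho=r/2$ is the tangent at $s=r$ to the parabola $-s^2/(2v)$.
The last theorem says that a policy which touches the parabola cannot go below this tangent.
It is proved in Appendix~\ref{app:rigid}.

\begin{theorem}\label{thm:rigid}
Consider a regular game and a sequence of policies with $\tail_n(r)\to\exp(-r^2/(2v))$ for some $r>0$.
Then for every $s>0$,
\[
\liminf_{n\to\infty}\tail_n(s)\ge\min\left\{1,\ \exp\left(-\frac{r(2s-r)}{2v}\right)\right\}.
\]
Under Eq.~\eqref{eq:range}, Algorithm 1 with $\rho=r/2$ attains this bound for all $s$ simultaneously.
\end{theorem}

\section{Discussion}

At any fixed confidence level, competing with the best of many arbitrary arms is asymptotically no harder than searching for a single better arm among identical ones.
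The feedback enters only through the variance of the best loss estimator.
Several questions remain.

\paragraph{Expected regret}
We have not determined the constant for the minimax expected regret.
For the bandit it lies between $1/2$ and $1/\sqrt2$.
It cannot be read off by integrating the minimax tail, because both the best policy and the worst outcome sequence change with the level.

\paragraph{Range of parameters}
The results are asymptotic.
The exponent $40$ is not optimised, and the stated parameters are not meant for practical use.
The upper bounds cover $k=n^\alpha$ for every $\alpha\in(0,1)$, but not the iterated limit in which $n\to\infty$ before $k\to\infty$.
Apart from union bounds, $\log(n)$ enters through the steepness of $\phi$ and the boundary term in Eq.~\eqref{eq:telescope}.
Removing it seems to require a separate treatment of very abrupt changes in the losses.

\paragraph{Beyond one-round analysis}
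Exploration by optimisation controls a potential that depends only on the past, against the worst outcome in each round.
The potential in Eq.~\eqref{eq:u} depends on the future and is never computed by the algorithm.
It would be interesting to find an optimisation principle that produces such potentials for other games.

\paragraph{General games}
In a many-armed game each action reveals information about one arm only, and Lemma~\ref{lem:couple} uses this.
We do not know the minimax law when actions share information, as they do with graph feedback, or for games with regret of order $n^{2/3}$.

\appendix

\section{The least favourable outcome distribution}\label{app:dual}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Discard signals that no outcome can produce.
Let $v(\lambda)$ be the minimum, over estimation functions, of the second moment of $G$ under $\Phi_\lambda$.
This second moment is linear in $\lambda$ and convex in $G$, so Sion's minimax theorem gives $\sup_\lambda v(\lambda)=v$.
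The function $v(\cdot)$ is concave and non-negative.
Hence mixing $\lambda$ with the uniform distribution in proportion $\epsilon$ reduces $v(\lambda)$ by at most a factor $1-\epsilon$.
We may therefore choose $\lambda$ with full support and $v'=v(\lambda)$ as close to $v$ as we like.

Let $F$ attain the minimum for this $\lambda$, and work in $L^2(\Phi_\lambda)$.
Let $\mathcal N$ be the space of functions $K$ for which $\E[K(\sigma)\,|\,x]$ is constant in $x$.
The estimation functions form the affine space $F+\mathcal N$, so $F$ is orthogonal to $\mathcal N$.
In particular $F$ has mean zero.

For $h$ summing to zero, let $F_h(\sigma)=\sum_xh_x\Phi(\sigma\,|\,x)/\Phi_\lambda(\sigma)$.
The inner product of $F_h$ with any $K$ is $\sum_xh_x\E[K(\sigma)\,|\,x]$.
Thus $\mathcal N$ is the orthogonal complement of the space of all $F_h$, and so $F=F_h$ for some $h$.
This gives the claimed density.
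Passing from $\lambda$ to $\lambda+\theta h$ raises the mean of $F$ by $\theta v'$.
Since $F$ is an estimation function, the mean loss falls by the same amount.
\end{proof}

\section{Optimality at one level constrains all others}\label{app:rigid}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Use the notation of Section~\ref{sec:lower} with $v'=v$.
Let $\beta=\exp(-r^2/(2v))$ and $\Lambda_t=\Lambda^{r_n}_t$, and let $E=\{U\le n/\sqrt k\}$.

\emph{The final likelihood ratio is nearly constant.}
By the hypothesis and Eq.~\eqref{eq:taillow}, $\bbP_{r_n}(E)\le\beta+o(1)$.
The last term in Lemma~\ref{lem:entropy} must therefore tend to zero, and so $\Lambda_n\to\beta$ in $\bbP_0$-probability.
The process $(\Lambda_t)$ is a $\bbP_0$-martingale.
If it ever falls to $\beta/4$ or below, then by Markov's inequality it ends at or below $\beta/2$ with conditional probability at least $1/2$. Hence
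\begin{equation}
\bbP_0\Big(\min_t\Lambda_t\le\beta/4\Big)\le2\,\bbP_0(\Lambda_n\le\beta/2)\to0\,.\label{eq:min}
\end{equation}

\emph{An arm with gap parameter below $r/2$ is abandoned.}
Fix $u>\max\{s,r/2\}$ and let $\bar u=r_n-u$, which converges to a limit smaller than $r/2$.
Fix a large constant $K$ and let $m=\lceil Kn/k\rceil$.
Let $\tau$ be the round of the $m$th play of $A^*$, or $n$ if there is none.
For fixed $K$ we have $\E_0[(\Lambda^{\bar u}_\tau)^2]\le(1+\theta_{\bar u}^2v)^m=O(1)$.
By the Cauchy--Schwarz inequality,
\begin{equation}
\bbP_{\bar u}(B_n)\to0\quad\text{whenever }B_n\in\cF_\tau\text{ and }\bbP_0(B_n)\to0\,.\label{eq:contig}
\end{equation}

Under $\bbP_{\bar u}$, the successive signals of $A^*$ can be realised as an i.i.d.\ sequence.
The sum of $\log(1+\theta_{r_n}F)$ over its first $m$ terms has mean $Kr(r-2u)/(2v)+o(1)$ and variance $Kr^2/v+o(1)$.
Since $r-2u<0$, Chebyshev's inequality shows that this sum exceeds $\log(\beta/4)$ with probability at most $C/K+o(1)$, where $C$ does not depend on $K$.
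On $\{U\ge m\}$ the sum equals $\log\Lambda_\tau$.
Eqs.~\eqref{eq:min} and~\eqref{eq:contig} now give
\[
\bbP_{\bar u}(U<m)\ge1-C/K-o(1)\,.
\]

\emph{Reflection.}
On $\{U<m\}$, expand the logarithms to second order, with total error $O(m(k/n)^{3/2})=o(1)$.
Because $u+\bar u=r_n$, this gives
\[
\log\frac{\Lambda^u_n}{\Lambda^{\bar u}_n}=\frac{u-\bar u}{r_n}\log\Lambda_n+o(1)\,.
\]
On this event $\tau=n$.
So Eq.~\eqref{eq:contig} shows that $\bbP_{\bar u}(U<m,\ |\Lambda_n-\beta|>\epsilon)\to0$ for every $\epsilon>0$. Therefore
\[
\bbP_u(U<m)=\E_{\bar u}\left[\one{U<m}\frac{\Lambda^u_n}{\Lambda^{\bar u}_n}\right]\ge(1-C/K)\,\beta^{(2u-r)/r}-o(1)\,.
\]
Since $u>s$ and $m=o(n)$, Eq.~\eqref{eq:reglow} gives $\tail_n(s)\ge\bbP_u(U<m)-o(1)$.
The lower bound follows by letting $K\to\infty$ and then $u\downarrow\max\{s,r/2\}$.
Theorem~\ref{thm:upper} with $\rho=r/2$ and $y=s-r/2$ gives the matching upper bound for $s>r/2$, and for $s\le r/2$ there is nothing to prove.
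\end{proof}

\end{document}
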